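# The Critical Budget of Data-Driven Power Control for State Estimation

Claude

*Autonomous unpublished manuscript*

**Abstract.** A sensor reports its steady-state Kalman estimate of a linear Gaussian plant over an acknowledged link, which loses a packet of power $\omega$ with probability $e^{-\omega}$. At every step the expected power, given the receiver's information, is limited by a constant budget $\bar\omega$. Wu, Li, Quevedo, Lau and Shi tuned a quadratic power controller for this problem, assuming a stable plant. We optimize over all causal controllers, for plants of any order. For an unstable plant with eigenvalues $|\lambda_1|\ge\dots\ge|\lambda_n|$, a finite average error is achievable if and only if $\bar\omega>\omega_c=\max_l\frac{2}{l+2}\sum_{i\le l}\ln|\lambda_i|$. As $\bar\omega\downarrow\omega_c$, the logarithm of the least error is asymptotic to $2\sqrt2\,\pi\omega_c/(j\sqrt{\bar\omega-\omega_c})$, where $j$ is the smallest maximizing $l$. Both limits are attained by explicit controllers with a linear MMSE estimate and a closed-form error covariance, whereas quadratic controllers need a strictly larger budget. For stable and unstable plants alike, we also find the least error to first order as $\bar\omega\to\infty$.

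## 1 Introduction

A wireless sensor pays for reliable delivery with transmission power, so its power budget limits how well a remote estimator can track a plant. The limit is well understood when the power ignores the data. With a constant loss probability $p$, a sensor that sends its local estimate needs $p\rho(A)^2<1$, where $\rho(A)$ is the spectral radius of the plant; see Xu and Hespanha [1]. Liu *et al.* [2] found the corresponding condition for Markov fading.

If the power depends on the data, a lost packet is itself informative. Gatsis *et al.* [3] adapted the power to the plant state, under an information structure that leaves this effect unused. Building on [4], Wu *et al.* [5] exploited it. Their power is a quadratic function of the innovation accumulated since the last reception, and its conditional mean respects a given budget at every step. They showed that the posterior stays Gaussian, derived the minimum mean-square error (MMSE) estimate, and tuned the controller by minimizing an upper bound on the error. The parameter selection for quadratic controllers was later reduced to a convex program [6], and the approach was carried over to sensor networks [7]. Ren *et al.* [8] went beyond quadratic laws. They proved that an optimal policy exists and described it for special plants, such as scalar ones. Their cost prices the long-run average power, which lets the sensor spend heavily throughout a long outage.

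These works do not determine what a general controller can achieve under the step-by-step budget of [5]. The analysis in [5] also assumes a stable plant, although the plant simulated there has an eigenvalue near $1.071$.

In this paper we keep the channel and the constant budget of [5], and remove both the stability assumption and the restriction to quadratic laws. The contributions are the following.

1. We introduce controllers that stay silent until a random trigger fires and then follow a fixed power ramp. They meet the budget, have bounded peak power, and retain a linear MMSE estimate with a closed-form covariance (Lemma 4.4 and Theorem 4.5).
2. For unstable plants we find the exact budget needed for a finite error, and the exact leading term of the logarithm of the least error near that budget. The converse covers all causal controllers (Theorem 4.9).
3. For every plant with a nonzero innovation, stable or not, we give a controller whose error is optimal up to a factor $1+o(1)$ as the budget grows (Theorem 4.10).
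4. We show that no tuning of a quadratic controller reaches the critical budget. Over stable second-order plants and all budgets, the ratio between the best quadratic error and the least error is unbounded (Section 5).

Three ingredients come from elsewhere. The Gaussian-shaped trigger is that of Han *et al.* [9]. The volume estimate in the converse is the usual one from data-rate theorems [10]. Lemma 4.3 is a discrete relative of the fact that a squared cosine minimizes Fisher information on an interval (see [11]). A similar interval eigenvalue produces the inverse-square-root scale in near-critical branching Brownian motion [12].

Sections 2 and 3 describe the system and the controllers. Section 4 contains the main results, Section 5 compares them with quadratic control, and Section 6 concludes. Three technical proofs are in the Appendix.

*Notation:* $X'$ is the transpose and $X^\dagger$ the pseudoinverse of $X$, and $|\cdot|$ is the Euclidean norm. We write $(a)_+=\max\{a,0\}$ and $y_{1:k}=(y_1,\dots,y_k)$. The letter $c$ denotes positive constants that depend only on the plant.

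## 2 State Estimation with a Smart Sensor

The plant is
$$x_{k+1}=Ax_k+w_k,\qquad y_k=Cx_k+v_k,$$
with $x_k\in\mathbb R^n$. The vectors $x_0$, $w_k$ and $v_k$ are independent, zero-mean and Gaussian, and the noises have covariances $Q\succeq0$ and $R\succ0$. Throughout, $(A,C)$ is detectable and $(A,Q^{1/2})$ is stabilizable.

### 2.1 Sensor Local Estimate

As in [5], the sensor runs a Kalman filter that is in steady state from time $0$, with gain $K$ and error covariance $\overline P$. Its estimate obeys
$$\hat x^s_k=A\hat x^s_{k-1}+\xi_k,\qquad \hat x_0^s=0,$$
where the $\xi_k$ are i.i.d. $\mathcal N(0,\Sigma_1)$ and $\Sigma_1=A\overline PA'+Q-\overline P$. We use the following standard facts [13]. The innovation $\xi_k$ is independent of $y_{1:k-1}$, and $x_k-\hat x^s_k$ is independent of $y_{1:k}$. The matrices $\Sigma_1$ and $K$ have the same range, and $\rho(A-KCA)<1$. Put
$$f(X)=AXA'+\Sigma_1 .$$

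### 2.2 Wireless Communication Model

At time $k$ the sensor sends $\hat x^s_k$ with power $\omega_k\in[0,\infty)$. Let $\gamma_k=1$ if the packet arrives and $\gamma_k=0$ otherwise, with $\gamma_0=1$. The channel is that of [5], with the unit of power chosen so that the loss probability is $e^{-\omega_k}$. Formally, a loss occurs when $\omega_k$ is smaller than a fresh, independent unit exponential variable. Quantization is neglected, and $\gamma_k$ is acknowledged before time $k+1$.

A *controller* $\theta$ chooses $\omega_k$ as a measurable, possibly time-varying function of $y_{1:k}$, $\gamma_{1:k-1}$ and independent private random numbers.

### 2.3 Remote State Estimation

The receiver knows $\mathrm I_k=\{\gamma_i,\gamma_i\hat x^s_i:i\le k\}$. Its MMSE estimate is $\hat x_k=\mathbb E[x_k|\mathrm I_k]$, with conditional error covariance $P_k$. A controller is *admissible* if it satisfies the constraint of [5]:
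$$\mathbb E[\omega_k\,|\,\mathrm I_{k-1}]\le\bar\omega\quad\text{a.s., for all }k\ge1. \tag{1}$$
By the independence properties above, $\mathbb E\operatorname{Tr}(P_k-\overline P)=\mathbb E|\hat x^s_k-\hat x_k|^2$. We measure the error caused by the link by
$$J(\theta)=\limsup_{N\to\infty}\frac1N\sum_{k=1}^N\mathbb E\operatorname{Tr}(P_k-\overline P),\qquad J^*(\bar\omega)=\inf_{\theta\text{ admissible}}J(\theta).$$
The function $J^*$ is nonincreasing.

## 3 Data-driven Transmission Power Control

Let $\tau=k-\max\{t<k:\gamma_t=1\}$ be the holding time, and let $\varepsilon_k=\hat x^s_k-A^\tau\hat x^s_{k-\tau}$ be the incremental innovation. A controller is *quadratic* if
$$\omega_k=\tfrac12\varepsilon_k'\mathcal Q_\tau\varepsilon_k+\omega^0_\tau \tag{2}$$
for some sequences $\mathcal Q_\tau\succeq0$ and $\omega^0_\tau\ge0$. This covers every tuning of the controller in [5].

If $\varepsilon\sim\mathcal N(0,\Sigma)$, the factor $e^{-\varepsilon'\mathcal Q\varepsilon/2}$ has mean $\det(I+\Sigma\mathcal Q)^{-1/2}$. Reweighting the law of $\varepsilon$ by this factor gives $\mathcal N(0,\Psi)$, where
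$$\Psi=\Sigma^{1/2}\big(I+\Sigma^{1/2}\mathcal Q\Sigma^{1/2}\big)^{-1}\Sigma^{1/2}\preceq\Sigma. \tag{3}$$
Given $(\mathcal Q_\tau)$, set $\Psi_0=0$ and $\Sigma_\tau=f(\Psi_{\tau-1})$, and obtain $\Psi_\tau$ from $(\Sigma_\tau,\mathcal Q_\tau)$ by (3). Under (2), the conditional law of $\varepsilon_k$ is $\mathcal N(0,\Sigma_\tau)$ before transmission and $\mathcal N(0,\Psi_\tau)$ after a loss [5].

To describe a general controller, fix any time $k_0$ and condition on $\mathrm I_{k_0}$. Let $u_\tau$ be the power that would be used at time $k_0+\tau$ if the packets at times $k_0+1,\dots,k_0+\tau-1$ were all lost. Define
$$S_\tau=e^{-(u_1+\dots+u_\tau)},\qquad m_\tau=\mathbb E S_\tau,\qquad S_0=m_0=1.$$
Thus $S_\tau$ is the probability of $\tau$ consecutive losses given the measurements and the private random numbers. Conditioning on $\tau-1$ losses reweights their law by $S_{\tau-1}/m_{\tau-1}$, so (1) implies
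$$\mathbb E[S_{\tau-1}u_\tau]\le\bar\omega\,m_{\tau-1},\qquad\tau\ge1. \tag{4}$$

A controller *restarts* if it applies the same rule after each reception, using only the innovations and random numbers generated since then. For such a controller we take $k_0=0$, and (4) is equivalent to (1). Comparing $\hat x_k$ with $A^\tau\hat x^s_{k-\tau}$ and splitting according to the last reception gives
$$J(\theta)\le\sum_{\tau\ge1}\mathbb E\big[S_\tau|\varepsilon_\tau|^2\big]. \tag{5}$$

We now define the *ramp controller* $\theta_{\rm r}$. Its parameters are a peak power $U>\bar\omega$, matrices $\mathcal Q_\tau\succeq0$ and numbers $q_\tau\in(0,1]$. With $\Sigma_\tau$ as above, put
$$p_\tau=q_\tau\det(I+\Sigma_\tau\mathcal Q_\tau)^{-1/2},\qquad p_0=p_1,\qquad \bar p_\tau=p_1\cdots p_\tau,\qquad\bar p_0=1.$$
We require
$$1>p_1\ge p_2\ge\dots\ge e^{-\bar\omega}. \tag{6}$$
After each reception the sensor is silent, that is, it uses zero power. At holding time $\tau$, a silent sensor stays silent with probability $q_\tau e^{-\varepsilon_\tau'\mathcal Q_\tau\varepsilon_\tau/2}$. Let $\sigma$ be the holding time at which it first fails to do so. From then until the next reception it uses
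$$u_\tau=\min\big\{U,\ \bar\omega-1+p_{\tau-1}e^{u_{\tau-1}}\big\},\qquad\tau\ge\sigma,\quad u_{\sigma-1}=0. \tag{7}$$
These powers are positive because $\bar\omega-1+e^{-\bar\omega}>0$.

Silence confines the innovation to a set whose probability shrinks geometrically. A sensor that has just left this set spends less than $\bar\omega$, which pays for the outcomes in which it left long ago and now spends more.

The next section answers three questions.

1. Is $\theta_{\rm r}$ admissible, and what is its MMSE estimate?
2. How should its parameters be chosen?
3. Can any other controller do better?

## 4 Main Results

### 4.1 Preliminaries

Let $\alpha_1\ge\dots\ge\alpha_n$ be the logarithms of the moduli of the eigenvalues of $A$, counted with multiplicity. Put $\alpha_{n+1}=-\infty$ and $h_l=\alpha_1+\dots+\alpha_l$. When $\rho(A)>1$, define
$$\omega_c=\max_{1\le l\le n}\frac{2h_l}{l+2},\qquad \mu_i=\alpha_i-\frac{\omega_c}2,$$
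and let $j$ be the smallest maximizing $l$. The definition says that $\max_l\sum_{i\le l}\mu_i=\omega_c$. Hence $j$ is the number of positive $\mu_i$, and
$$\mu_1+\dots+\mu_j=\omega_c,\qquad h_j=(1+j/2)\,\omega_c. \tag{8}$$

**Lemma 4.1.** *Suppose $\alpha_l>\max\{\alpha_{l+1},0\}$. There are $\Pi\in\mathbb R^{l\times n}$ with orthonormal rows and $A_l\in\mathbb R^{l\times l}$ such that $\Pi A=A_l\Pi$, $|\det A_l|=e^{h_l}$ and $\Pi f^n(0)\Pi'\succ0$. Moreover, for every controller and all $k_0\ge0$, $t\ge n$, $z\in\mathbb R^n$ and $r>0$,*
$$\Pr\big(|\hat x^s_{k_0+t}-z|\le r\,\big|\,\mathrm I_{k_0}\big)\le c\,r^le^{-h_lt}.$$

*Proof:* Let the rows of $\Pi$ be an orthonormal basis of the real left-invariant subspace belonging to the $l$ largest eigenvalues. If a left eigenvector $v$ of $A_l$ satisfied $v\Pi K=0$, then $v\Pi$ would be a left eigenvector of $A-KCA$ with an unstable eigenvalue. This is impossible, so $(A_l,\Pi K)$ is controllable and $\Pi f^n(0)\Pi'\succ0$.

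Let $\zeta=\Pi\sum_{s=1}^nA^{n-s}\xi_{k_0+s}\sim\mathcal N(0,\Pi f^n(0)\Pi')$. Given $\mathrm I_{k_0}$, the vector $\Pi\hat x^s_{k_0+t}$ is the sum of $A_l^{t-n}\zeta$ and a vector independent of $\zeta$. Its density is therefore at most $ce^{-h_lt}$. Integrate this bound over a ball of radius $r$ in $\mathbb R^l$. ∎

The next two lemmas supply the matching constants in our upper and lower bounds. Their proofs are in the Appendix.

**Lemma 4.2.** *Fix $U$, and let $0<\beta<\bar\omega<U$. Define $\bar u_0=0$ and $\bar u_{d+1}=\min\{U,\bar\omega-1+e^{\bar u_d-\beta}\}$. Then $\bar u_d\ge\beta-2/d$ for $d\ge1$. The sequence is nondecreasing, and the first $T$ with $\bar u_T=U$ satisfies*
$$T\le(1+o(1))\,\pi\sqrt{2/(\bar\omega-\beta)}\qquad\text{as }\bar\omega-\beta\to0 .$$

**Lemma 4.3.** *For each $\eta\in(0,1)$ there is $T_0$ such that the following holds for all integers $N\ge T\ge T_0$. Let $L_0,\dots,L_N$ be positive random variables of mean one, and let $Y=\max_{t-s\ge T}\min\{L_s,L_t\}$. Then*
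$$\sum_{\tau=1}^N\mathbb E\Big[L_{\tau-1}\ln\frac{L_{\tau-1}}{L_\tau}\Big]\ge(1-\eta)\frac{2\pi^2}{T^2}(N-1)-2-N\,\mathbb EY .$$

### 4.2 MMSE State Estimate

In this subsection $A$ is arbitrary. By (3) and induction, $\Pr(\sigma>\tau)=\bar p_\tau$, and $\varepsilon_\tau\sim\mathcal N(0,\Psi_\tau)$ given $\sigma>\tau$. On the event $\sigma=t$, both $u_\tau$ and $S_\tau$ are deterministic. Call their values $u_{t,\tau}$ and $s_{t,\tau}$. Then
$$m_\tau=\bar p_\tau+\sum_{t=1}^\tau(\bar p_{t-1}-\bar p_t)\,s_{t,\tau}. \tag{9}$$

**Lemma 4.4.** *Under (6), the controller $\theta_{\rm r}$ is admissible.*

*Proof:* We first show that $m_\tau\ge p_\tau m_{\tau-1}$ for $\tau\ge1$. The right side of (7) is nondecreasing in both $p_{\tau-1}$ and $u_{\tau-1}$. Since $(p_\tau)$ is nonincreasing, induction on $r$ gives $u_{t+1,r+1}\le u_{t,r}$. Hence $s_{t+1,\tau}\ge s_{t,\tau-1}$. Also, for $t\le\tau$,
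$$\bar p_t-\bar p_{t+1}=\bar p_{t-1}p_t(1-p_{t+1})\ge p_\tau(\bar p_{t-1}-\bar p_t).$$
Dropping the term $t=1$ in (9) and shifting the index now gives $m_\tau\ge p_\tau m_{\tau-1}$.

Whether or not the sensor is silent, $u_\tau\le\bar\omega-1+p_{\tau-1}e^{u_{\tau-1}}$, where $u_0=0$. In particular $u_1\le\bar\omega$. For $\tau\ge2$ we have $S_{\tau-1}e^{u_{\tau-1}}=S_{\tau-2}$, so
$$\mathbb E[S_{\tau-1}u_\tau]\le(\bar\omega-1)m_{\tau-1}+p_{\tau-1}m_{\tau-2}\le\bar\omega\,m_{\tau-1}.$$
This is (4). ∎

**Theorem 4.5.** *Under $\theta_{\rm r}$,*
$$(\hat x_k,P_k)=\begin{cases}(\hat x^s_k,\ \overline P),&\gamma_k=1,\\[2pt](A^\tau\hat x^s_{k-\tau},\ \overline P+\Xi_\tau/m_\tau),&\gamma_k=0,\end{cases}$$
*where $m_\tau$ is given by (9) and*
$$\Xi_\tau=\bar p_\tau\Psi_\tau+\sum_{t=1}^\tau s_{t,\tau}\Big[\bar p_{t-1}f^{\tau-t+1}(\Psi_{t-1})-\bar p_tf^{\tau-t}(\Psi_t)\Big]. \tag{10}$$

*Proof:* The local error $x_k-\hat x^s_k$ is independent of $(\hat x^s_k,\mathrm I_k)$. Hence $\hat x_k=\mathbb E[\hat x^s_k|\mathrm I_k]$ and $P_k=\overline P+\operatorname{Cov}(\hat x^s_k|\mathrm I_k)$. This settles the case $\gamma_k=1$.

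After $\tau$ losses, the law of $\varepsilon_\tau$ is reweighted by $S_\tau/m_\tau$. Changing the sign of all innovations preserves the conditional law of $\sigma$ and changes the sign of $\varepsilon_\tau$. Thus $\mathbb E[S_\tau\varepsilon_\tau]=0$. The event $\sigma>t$ is independent of later innovations, so
$$\mathbb E[1_{\{\sigma>t\}}\varepsilon_\tau\varepsilon_\tau']=\bar p_tf^{\tau-t}(\Psi_t),\qquad 0\le t\le\tau.$$
Writing $1_{\{\sigma=t\}}=1_{\{\sigma>t-1\}}-1_{\{\sigma>t\}}$ gives $\mathbb E[S_\tau\varepsilon_\tau\varepsilon_\tau']=\Xi_\tau$. ∎

**Remark 4.6.** The randomization can be removed. Put $\tilde S_\tau=\mathbb E[S_\tau|\xi_{1:\tau}]$ and use the deterministic power $\ln(\tilde S_{\tau-1}/\tilde S_\tau)\in[0,U]$. The joint law of the innovations and the losses is unchanged. Since $a\ln(a/b)$ is jointly convex, Jensen's inequality shows that (4) still holds.

### 4.3 Selection of Design Parameters

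Assume $\rho(A)>1$, fix $U>2\alpha_1$, and let $\bar\omega=\omega_c+\delta$ with $\delta>0$ small. Then $\bar\omega<U$, because $\omega_c<2\alpha_1$. Implied constants in this subsection depend only on the plant and $U$. Put
$$t_1=\lceil\delta^{-3/4}\rceil,\qquad \beta_\tau=\begin{cases}\bar\omega-\sqrt\delta,&\tau\le2t_1,\\ \omega_c+\delta^2,&\tau>2t_1.\end{cases}$$
Let $T'$ and $T$ be the ramp lengths in Lemma 4.2 for the first and second of these values of $\beta$. Then
$$T'=O(\delta^{-1/4}),\qquad T\le(1+o(1))\,\pi\sqrt{2/\delta}. \tag{11}$$
We divide $\beta_\tau$ among the $j$ leading modes by setting
$$b_{i,\tau}=\frac{\mu_i}{\omega_c}\beta_\tau+\frac T{t_1}\Big(\mu_i-\frac{\omega_c}j\Big)1_{\{\tau\le t_1\}},\qquad 1\le i\le j.$$
The second term makes these modes comparable in size at the end of a ramp. By (8), $\sum_ib_{i,\tau}=\beta_\tau$. As $\delta\to0$ we have $b_{i,\tau}\to\mu_i$ uniformly in $\tau$, so $0<b_{i,\tau}<\alpha_i$ for small $\delta$.

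Choose real coordinates in which $A$ is block diagonal, with one block for each distinct value among $\alpha_1,\dots,\alpha_j$ and one block for any remaining eigenvalues. This changes traces of covariances by bounded factors only. Write $X^{[i]}$ for the diagonal block of $X$ that contains mode $i$, and $X^{[0]}$ for the remaining block. Set $\mu_0=b_{0,\tau}=0$.

To build $\mathcal Q_\tau$, start from $Z=\Sigma_\tau$ and visit each leading block once. At the block of mode $i$, take the quadratic form
$$(e^{2b_{i,\tau}}-1)\,(\varepsilon^{[i]})'(Z^{[i]})^\dagger\varepsilon^{[i]}$$
and update $Z$ by (3). The update multiplies $Z^{[i]}$ by $e^{-2b_{i,\tau}}$ and does not increase $Z$. Its reweighting factor has mean $\exp(-b_{i,\tau}\operatorname{rank}Z^{[i]})$.

Let $\mathcal Q_\tau$ represent the sum of these forms. The product of the means is at least $e^{-\beta_\tau}$, so we can choose $q_\tau\in(0,1]$ such that
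$$p_\tau=e^{-\beta_\tau},\qquad \Psi_\tau^{[i]}\preceq e^{-2b_{i,\tau}}f(\Psi_{\tau-1})^{[i]},\quad 0\le i\le j. \tag{12}$$
Condition (6) holds for small $\delta$. Denote the resulting controller by $\theta^*_{\rm r}$.

**Proposition 4.7.** *Let $\rho(A)>1$ and $U>2\alpha_1$. For small $\delta>0$, the controller $\theta^*_{\rm r}$ is admissible for $\bar\omega=\omega_c+\delta$, and*
$$\ln J(\theta^*_{\rm r})\le\frac{2\omega_c}{j}T+O(\delta^{-1/4}).$$

*Proof:* Admissibility follows from Lemma 4.4. By (5), and by (10) with its negative terms discarded,
$$J(\theta^*_{\rm r})\le\sum_{t,d\ge0}W_{t,d},\qquad W_{t,d}=s_{t+1,t+d}\;\bar p_t\operatorname{Tr}f^d(\Psi_t), \tag{13}$$
where $s_{t+1,t}=1$. Here $t$ counts silent steps and $d$ counts ramp steps.

Let $B_i(t)=\sum_{r\le t}b_{i,r}$ and $\chi_t=\min\{1,t/t_1\}$. Since $t_1\sqrt\delta=O(\delta^{-1/4})$,
$$-\ln\bar p_t\ge(\omega_c+\delta^2)t-O(\delta^{-1/4}),$$
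$$B_i(t)\ge\mu_it+T\chi_t\Big(\mu_i-\frac{\omega_c}j\Big)-O(\delta^{-1/4}).$$
The second bound also holds for $i=0$, because $B_0=0$.

We have $\|(A^{[i]})^r\|\le c(1+r)^{n-1}e^{(\omega_c/2+\mu_i)r}$ and $0\le b_{i,r}\le\omega_c/2+\mu_i$. Unroll (12). The innovation at time $s\le t+d$ contributes to $\operatorname{Tr}f^d(\Psi_t)^{[i]}$ at most
$$c\,\|(A^{[i]})^{t+d-s}\|^2e^{-2\sum_{r=s}^tb_{i,r}}\le c(1+t+d)^{2n-2}e^{(\omega_c+2\mu_i)(t+d)-2B_i(t)}.$$
Summing over $s$ and over the blocks gives
$$W_{t,d}\le(1+t+d)^{2n}\exp\Big(-\delta^2t+\max_{0\le i\le j}E_i+O(\delta^{-1/4})\Big),$$
where
$$E_i=\ln s_{t+1,t+d}+(\omega_c+2\mu_i)d+2T\chi_t\Big(\frac{\omega_c}j-\mu_i\Big).$$
Note that $\mu_i\ge0$ and $\omega_c+2\mu_i\le2\alpha_1$. We claim that
$$E_i\le\frac{2\omega_c}jT-(U-2\alpha_1)(d-T)_++O(\delta^{-1/4}). \tag{14}$$

Suppose first that $t<t_1$. Then $t+T'\le2t_1$, so the ramp reaches $U$ within $T'$ steps. It stays there, because $\bar\omega-1+e^{U-\bar\omega}\ge U$. Hence $\ln s_{t+1,t+d}\le-Ud+UT'$, and (14) follows from (11).

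Now suppose that $t\ge t_1$, so $\chi_t=1$. Every $p_\tau$ is at least $e^{-\omega_c-\delta^2}$, so the ramp dominates that of Lemma 4.2 with $\beta=\omega_c+\delta^2$. Therefore
$$\ln s_{t+1,t+d}\le-\omega_c\min\{d,T\}-U(d-T)_++2(1+\ln T).$$
Apart from the logarithmic term, $E_i-2\omega_cT/j$ is at most $2\mu_i(d-T)\le0$ for $d\le T$, and at most $(\omega_c+2\mu_i-U)(d-T)$ for $d>T$. This proves (14).

Finally, the sum of $(1+t+d)^{2n}e^{-\delta^2t-(U-2\alpha_1)(d-T)_+}$ over $t,d\ge0$ is bounded by a power of $1/\delta$. Substitution in (13) completes the proof. ∎

### 4.4 Optimality among All Controllers

The converse rests on the following observation. If the error is small, the posteriors at well-separated stages of an outage are almost mutually singular. Moving between them costs relative entropy, and this cost is subtracted from the rate at which the outage probability can decay.

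**Proposition 4.8.** *If $\rho(A)>1$, then*
$$\liminf_{\delta\downarrow0}\sqrt\delta\,\ln J^*(\omega_c+\delta)\ge\frac{2\sqrt2\,\pi\omega_c}{j}.$$

*Proof:* Fix $\eta\in(0,1)$ and let $T_\delta=\pi\sqrt{2/\delta}$. In this proof put
$$g=(1-\eta)\frac{2\omega_c}jT_\delta,\qquad T=\lceil(1-\eta/2)T_\delta\rceil,$$
$$N=\lceil\delta^{-5/4}\rceil,\qquad H=N\lceil\delta^{-3/4}\rceil,\qquad\Gamma=(N+1)^3.$$
How small $\delta$ must be will depend only on $\eta$ and the plant.

Take any controller admissible for $\bar\omega=\omega_c+\delta$ and any $k_0\ge0$, and condition on $\mathrm I_{k_0}$. Let $\check x_t$ be the receiver's estimate at time $k_0+t$ after $t$ consecutive losses. Under our conditioning it is deterministic. The mean of $|\hat x^s_{k_0+t}-\hat x_{k_0+t}|^2$ is at least
$$V_t=\mathbb E\big[S_t\,|\hat x^s_{k_0+t}-\check x_t|^2\big].$$
We will show that $\max_{1\le t\le H}V_t>e^g$. Since $k_0$ and the history are arbitrary, this gives $J^*\ge e^g/H$. The proposition follows because $\ln H=O(\ln(1/\delta))$ and $\eta$ is arbitrary.

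Suppose, to the contrary, that $V_t\le e^g$ for all $1\le t\le H$.

*Step 1: the budget.* Define
$$L_t=\frac{S_t}{m_t},\qquad D_t=\mathbb E\Big[L_{t-1}\ln\frac{L_{t-1}}{L_t}\Big]\ge0,\qquad X_t=-\ln m_t-\omega_ct .$$
By (4), $D_t=\mathbb E[L_{t-1}u_t]+\ln(m_t/m_{t-1})\le\bar\omega+\ln(m_t/m_{t-1})$. Thus
$$X_0=0,\qquad X_t-X_{t-1}\le\delta-D_t. \tag{15}$$

*Step 2: volume.* Let $G_t$ be the event $|\hat x^s_{k_0+t}-\check x_t|^2\le\Gamma e^g/m_t$. Markov's inequality gives
$$\mathbb E[L_t1_{G_t^c}]\le1/\Gamma. \tag{16}$$
Use $L_s\le1/m_s$, Lemma 4.1 with $l=j$, and (8). For $0\le s\le t$ and $n\le t\le H$ they give
$$\mathbb E[L_s1_{G_t}]\le\frac{c\,e^{-h_jt}}{m_s}\Big(\frac{\Gamma e^g}{m_t}\Big)^{j/2}=c\exp\Big(X_s+\frac j2(X_t+g+\ln\Gamma)-\omega_c(t-s)\Big). \tag{17}$$

*Step 3: decrease over a block.* Suppose $X_a\le0$ and $a+N\le H$. By (15), $X_t\le\delta N=O(\delta^{-1/4})$ on the block $a\le t\le a+N$. For $s,t$ in this block with $t-s\ge T$, the exponent in (17) is at most
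$$-\tfrac12\eta\,\omega_cT_\delta+O(\delta^{-1/4}).$$
For small $\delta$, the right side of (17) is therefore below $1/\Gamma$. Together with (16), this gives $\mathbb E\min\{L_s,L_t\}\le2/\Gamma$.

There are at most $(N+1)^2/2$ such pairs. Hence the variable $Y$ of Lemma 4.3, formed from $L_a,\dots,L_{a+N}$, satisfies $N\,\mathbb EY\le1$. As $\delta\to0$, we have $\delta N\to\infty$ and
$$\frac{2\pi^2}{\delta T^2}\to(1-\eta/2)^{-2}>1+\eta.$$
Lemma 4.3, applied with $\eta/8$ in place of $\eta$, now yields
$$\sum_{t=a+1}^{a+N}D_t\ge(1+\eta/2)\,\delta N$$
for small $\delta$. By (15), $X_{a+N}\le X_a-\eta\delta N/2$.

*Step 4: contradiction.* Starting from $X_0=0$ and repeating Step 3 gives $X_H\le-\eta\delta H/2\le-\eta/(2\delta)$. Take $s=t=H$ in (16) and (17):
$$\tfrac12\le\mathbb E[L_H1_{G_H}]\le c\exp\Big(-\frac\eta{2\delta}+O(\delta^{-1/2})\Big).$$
This is false for small $\delta$. ∎

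The two propositions give the main result.

**Theorem 4.9.** *In the model of Section 2, let $\rho(A)>1$. Then $J^*(\bar\omega)<\infty$ if and only if $\bar\omega>\omega_c$, and*
$$\lim_{\bar\omega\downarrow\omega_c}\sqrt{\bar\omega-\omega_c}\;\ln J^*(\bar\omega)=\frac{2\sqrt2\,\pi\,\omega_c}{j}. \tag{18}$$
*For any fixed peak power $U>2\ln\rho(A)$, the limit (18) also holds with $J(\theta^*_{\rm r})$ in place of $J^*(\bar\omega)$.*

*Proof:* Propositions 4.7 and 4.8, with (11), give both limits. Thus $J^*(\omega_c+\delta)$ is finite for all small $\delta>0$ and tends to infinity as $\delta\downarrow0$. Since $J^*$ is nonincreasing, it is finite for every $\bar\omega>\omega_c$ and infinite for every $\bar\omega\le\omega_c$. ∎

### 4.5 Extension to Large Budgets

The next result makes no assumption on $\rho(A)$, so it includes the stable plants of [5]. Assume $\Sigma_1\ne0$, since otherwise $J^*=0$, and put
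$$\kappa=\exp\big(\mathbb E\ln|\xi_1|^2\big)>0.$$
Let $\nu>0$ solve $\mathbb E\big(\ln(|\xi_1|^2/\nu)\big)_+=\bar\omega$. The controller $\theta_{\log}$ uses the power $\big(\ln(|\varepsilon_k|^2/\nu)\big)_+$ when $\tau=1$ and the power $\bar\omega$ otherwise. It restarts and is admissible.

**Theorem 4.10.** *If $\Sigma_1\neq0$, then $J^*(\bar\omega)\ge\kappa e^{-\bar\omega}$ for every $\bar\omega>0$, and $J(\theta_{\log})=(1+o(1))\kappa e^{-\bar\omega}$ as $\bar\omega\to\infty$.*

*Proof:* Condition on $\mathrm I_{k-1}$, and let $\check x$ be the estimate formed if packet $k$ is lost. Then $\hat x^s_k-\check x=\xi_k+Z$, with $Z$ independent of $\xi_k$. Anderson's inequality [14] states that a translation cannot increase the probability of a symmetric convex set under a centered Gaussian law. Applied to balls, it gives $\mathbb E\ln|\xi_k+Z|^2\ge\ln\kappa$. By Jensen's inequality and (1),
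$$\mathbb E|\hat x^s_k-\hat x_k|^2=\mathbb E\big[e^{-\omega_k}|\xi_k+Z|^2\big]\ge\kappa e^{-\bar\omega}.$$

Under $\theta_{\log}$ we have $S_1=\min\{1,\nu/|\xi_1|^2\}$. Hence (5) gives
$$J(\theta_{\log})\le\nu+\sum_{d\ge1}e^{-d\bar\omega}\big(\nu\|A^d\|^2+m_1\operatorname{Tr}f^d(0)\big)=\nu+O\big((\nu+m_1)e^{-\bar\omega}\big).$$
As $\bar\omega\to\infty$, both $\nu$ and $m_1$ tend to zero. The equation for $\nu$ reads $\nu e^{\bar\omega}=\exp(\mathbb E\ln\max\{|\xi_1|^2,\nu\})$, and its right side tends to $\kappa$. ∎

## 5 Comparisons and Examples

Define
$$F_l(\omega)=\Big(1+\frac l2\Big)\ln\Big(1+\frac{2\min\{\omega,1\}}l\Big)+(\omega-1)_+ .$$
This is the maximum of $\omega-\frac l2(\lambda-1)+(1+\frac l2)\ln\lambda$ over $1\le\lambda\le1+2\omega/l$, which is the one-variable problem solved in [5]. The function $F_l$ is continuous and increasing. For $\omega>0$,
$$F_l(\omega)<(1+2/l)\,\omega,\qquad F_l(\omega)\le\omega+\tfrac32\ln3-1<\omega+0.65. \tag{19}$$
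The first bound uses $\ln(1+x)<x$. The second uses the unconstrained maximizer $\lambda=1+2/l$ and the fact that $(1+l/2)\ln(1+2/l)$ decreases in $l$.

The following lemma, proved in the Appendix, applies to every tuning of (2).

**Lemma 5.1.** *Under an admissible quadratic controller, for every $\tau\ge1$, $1\le l\le n$ and $\Pi\in\mathbb R^{l\times n}$,*
$$\frac{m_\tau}{m_{\tau-1}}\det(\Pi\Psi_\tau\Pi')^{1/l}\ge e^{-F_l(\bar\omega)}\det(\Pi\Sigma_\tau\Pi')^{1/l}.$$

### 5.1 Comparison for Unstable Plants

**Proposition 5.2.** *Let $\rho(A)>1$. If an admissible quadratic controller has $J<\infty$, then $F_l(\bar\omega)\ge2h_l/l$ for every $l$ with $\alpha_l>\max\{\alpha_{l+1},0\}$. Consequently the infimum of such budgets is strictly larger than both $\omega_c$ and $2\ln\rho(A)-0.65$.*

*Proof:* Take $\Pi$ from Lemma 4.1. By (3), $\Psi_\tau$ and $\Sigma_\tau$ have the same range, which by induction is that of $f^\tau(0)$. Hence $\phi_\tau=m_\tau\det(\Pi\Psi_\tau\Pi')^{1/l}$ is positive for $\tau\ge n$. Lemma 5.1 and $\Sigma_\tau\succeq A\Psi_{\tau-1}A'$ give
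$$\phi_\tau\ge e^{2h_l/l-F_l(\bar\omega)}\phi_{\tau-1}.$$
Since $\mathbb E\operatorname{Tr}(P_k-\overline P)\ge m_k\operatorname{Tr}\Psi_k\ge\phi_k$, the first claim follows. For the consequences apply (19), once with $l=j$ and (8), and once with $l$ equal to the number of eigenvalues of maximal modulus. ∎

For comparison, suppose $\Sigma_1\succ0$. The controller tuned in [5] has $\Psi_\tau=\Sigma_\tau/\lambda$, with $\lambda=1+2\min\{\bar\omega,1\}/n$, and constant loss probability $\lambda e^{-F_n(\bar\omega)}$. Summing $m_\tau\operatorname{Tr}\Psi_\tau$ shows that its error is finite exactly when $F_n(\bar\omega)>2\alpha_1$. Constant power requires $\bar\omega>2\alpha_1$. The table lists the critical budgets given by these formulas, rounded.

| $A$ | Constant power | Tuning of [5] | Any quadratic law (lower bound) | Optimal, $\omega_c$ |
|---|---|---|---|---|
| Example of [5] | 0.137 | 0.071 | 0.048 | 0.046 |
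| $2$ | 1.386 | 0.760 | 0.760 | 0.462 |
| $10$ | 4.605 | 3.957 | 3.957 | 1.535 |
| $10I_2$ | 4.605 | 4.219 | 4.219 | 2.303 |

A quadratic law always saves less than $0.65$ units relative to constant power. With a single unstable eigenvalue, the optimal critical budget is one third of that for constant power.

### 5.2 Comparison for Stable Plants

For a scalar plant with $\Sigma_1>0$ and $\bar\omega\ge1$, Lemma 5.1 shows that every admissible quadratic controller has
$$J\ge3^{-3/2}e\,\Sigma_1e^{-\bar\omega}\approx0.523\,\Sigma_1e^{-\bar\omega}.$$
Here $\kappa\approx0.281\,\Sigma_1$, so by Theorem 4.10 quadratic control loses a factor of at least $1.86$ at large budgets. In dimension two the loss has no bound.

**Example 5.3.** Let $\bar\omega$ be large, put $a=e^{2\bar\omega}$, and take
$$A=\begin{bmatrix}0&0\\a&0\end{bmatrix},\qquad C=Q=I,\qquad R=a^{-2}I.$$
Then $\rho(A)=0$, and $\Sigma_1$ is diagonal with first entry in $[1/2,1]$ and second entry at most $2$.

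Consider any admissible quadratic controller. Apply Lemma 5.1 to the first coordinate at one step, and to the second coordinate at the next. The event that both packets are lost then gives
$$J\ge\tfrac12a^2e^{-2F_1(\bar\omega)}\ge\tfrac18a^2e^{-2\bar\omega}.$$

Now let $G$ be the event that the first entry of $\xi_1$ lies in $[-r,r]$, where $\Pr(G)=8e^{-\bar\omega}$ and hence $r=O(e^{-\bar\omega})$. Use the restarting controller with
$$(u_1,u_2)=\begin{cases}(0,\ 3\bar\omega/4)&\text{on }G,\\(\bar\omega,\ 3\bar\omega)&\text{off }G,\end{cases}\qquad u_\tau=\bar\omega\quad(\tau\ge3).$$
After one loss, $G^c$ has conditional probability at most $1/9$, so this controller is admissible. It has $m_2=O(e^{-7\bar\omega/4})$.

The term $\tau=1$ in (5) is at most $3$. The term $\tau=2$ is at most $3+a^2(8r^2e^{-7\bar\omega/4}+e^{-4\bar\omega})$. Since $A^2=0$, each later term is at most $(3+a^2)m_2e^{-(\tau-2)\bar\omega}$. Therefore $J^*=O(a^2e^{-11\bar\omega/4})$, and the best quadratic error exceeds $J^*$ by a factor of at least a constant times $e^{3\bar\omega/4}$.

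## 6 Conclusion

Under a constant budget on the conditional mean power, we determined exactly when an unstable plant can be tracked with finite error, and found the leading term of the logarithm of the least error near that budget. Ramp controllers attain both limits while keeping the linear estimate and a closed-form covariance, and no quadratic controller reaches the critical budget. At large budgets a logarithmic power law is asymptotically optimal for stable and unstable plants. We have not determined $J^*$ at intermediate budgets, nor treated fading channels or time-varying budgets.

## Appendix

*Proof of Lemma 4.2:* Put $z_d=\bar u_d-\beta$ and $\lambda=\bar\omega-\beta$. Then
$$z_{d+1}=\min\{U-\beta,\ e^{z_d}-1+\lambda\}.$$
The sequence is nondecreasing because $e^z-1\ge z$. Clearly $z_1\ge-2$. If $z_d\ge-2/d$, the inequality $e^{-x}\ge(2-x)/(2+x)$ at $x=2/d$ gives $z_{d+1}\ge-2/(d+1)$. This proves the lower bound on $\bar u_d$.

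To bound $T$, remove the cap and count the steps until $z_d\ge U-\beta$. The increment at $z$ is $e^z-1-z+\lambda$. Fix $\eta\in(0,1/2)$ and let $\lambda\le\eta/2$. When $|z_d|>\eta$, the increment is bounded below by a positive function of $\eta$. The total distance to cover is $U$, so there are $O_{\eta,U}(1)$ such steps.

When $|z_d|\le\eta$, the increment is at least $\psi(z_d)$, where $\psi(z)=(1-\eta)z^2/2+\lambda$, and $\psi(z_d)\le\eta$. On the interval $[z_d,z_d+\psi(z_d)]$ the slope of $\psi$ is at most $2\eta$ in absolute value, so $\psi\le(1+2\eta)\psi(z_d)$ there. The integral of $1/\psi$ over this interval is thus at least $1/(1+2\eta)$. These intervals have disjoint interiors, so their number is at most
$$(1+2\eta)\int_{\mathbb R}\frac{dz}{\psi(z)}=(1+2\eta)\,\pi\sqrt{\frac2{(1-\eta)\lambda}} .$$
Let $\lambda\to0$ and then $\eta\to0$. ∎

*Proof of Lemma 4.3:* Fix an outcome. Any two indices with $L_\tau>Y$ differ by less than $T$. Hence all such indices lie in some window $\{a,\dots,a+T-1\}$. Let $\vartheta=(1-\eta/4)\pi/T$ and
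$$z(x)=2\vartheta\tan\big(\vartheta(x-a-T/2)\big),\qquad a\le x\le a+T.$$
On this interval,
$$z=O_\eta(T^{-1}),\qquad \frac{dz}{dx}=2\vartheta^2+\frac{z^2}2,\qquad \frac{d^2z}{dx^2}=O_\eta(T^{-3}).$$
Put $z_\tau=z(\tau)$ for integers in the interval and $z_\tau=0$ for other integers. Write $\Lambda=(1-\eta)2\pi^2/T^2$. For large $T$ and $\tau$ in the window, Taylor's formula gives
$$z_{\tau+1}-e^{z_\tau}+1=2\vartheta^2+O_\eta(T^{-3})\ge\Lambda .$$
For large $T$ we also have $|z_\tau|\le1/4$ for all $\tau$, so outside the window the left side is at least $\Lambda-1$.

For $x,y>0$ and real $z$, maximizing over $z$ shows that
$$x\ln(x/y)-x+y\ge xz-y(e^z-1).$$
Apply this to $(L_{\tau-1},L_\tau,z_\tau)$ and sum over $\tau$:
$$\begin{aligned}\sum_{\tau=1}^N\Big(L_{\tau-1}\ln\frac{L_{\tau-1}}{L_\tau}-L_{\tau-1}+L_\tau\Big)&\ge-L_0-L_N+\sum_{\tau=1}^{N-1}L_\tau\big(z_{\tau+1}-e^{z_\tau}+1\big)\\&\ge-L_0-L_N+\Lambda\sum_{\tau=1}^{N-1}L_\tau-NY.\end{aligned}$$
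The last step uses $L_\tau\le Y$ outside the window. The resulting inequality does not involve the window and holds for every outcome. Taking expectations proves the lemma. ∎

*Proof of Lemma 5.1:* We may assume $\Pi\Sigma_\tau\Pi'\succ0$. Let $\ell_1\ge\dots\ge\ell_n\ge1$ be the eigenvalues of $M=I+\Sigma_\tau^{1/2}\mathcal Q_\tau\Sigma_\tau^{1/2}$. The budget and the loss probability satisfy
$$\omega^0_\tau+\tfrac12\sum_i(\ell_i-1)\le\bar\omega,\qquad \ln\frac{m_{\tau-1}}{m_\tau}=\omega^0_\tau+\tfrac12\sum_i\ln\ell_i .$$
The matrix $O=(\Pi\Sigma_\tau\Pi')^{-1/2}\Pi\Sigma_\tau^{1/2}$ has orthonormal rows. By (3) and Cauchy interlacing,
$$\frac{\det(\Pi\Psi_\tau\Pi')}{\det(\Pi\Sigma_\tau\Pi')}=\det(OM^{-1}O')\ge\frac1{\ell_1\cdots\ell_l}.$$
Let $\lambda$ be the arithmetic mean of $\ell_1,\dots,\ell_l$, so that $1\le\lambda\le1+2\bar\omega/l$. Using concavity of the logarithm for $i\le l$, and $\ln\ell_i\le\ell_i-1$ for $i>l$, we obtain
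$$\ln\frac{m_{\tau-1}}{m_\tau}+\frac1l\sum_{i\le l}\ln\ell_i\le\bar\omega-\frac l2(\lambda-1)+\Big(1+\frac l2\Big)\ln\lambda\le F_l(\bar\omega).$$
The last two displays give the claim. ∎
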